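\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\calD}{\mathcal{D}}

\title{Perpetual Voting: A Short Route to Lower Quota}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In perpetual voting, a group makes a sequence of decisions, and earlier
outcomes determine how much influence each voter has on later ones. Lackner and
Maly showed that Perpetual PAV is the only win-based weighted approval method
satisfying apportionment lower quota, and that uniqueness is lost in the larger
class of basic weighted approval methods. We give a short, self-contained proof
of this theorem. First, we obtain uniqueness from a single application of the
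pigeonhole principle. Second, we exhibit a new basic method, which counts the
first round as half a win, and verify lower quota with one sum. We also reprove
their characterization of the win-based methods that satisfy simple
proportionality, and determine which win-based methods satisfy lower quota when
the number of parties is bounded.
\end{abstract}

\section{Introduction}

Suppose that a reading group chooses a book every month and that a third of its
members always ask for poetry. If every choice is made by majority, these
members may never get their way. One would rather expect poetry to be chosen in
at least four of the first twelve months. This expectation is known as
\emph{apportionment lower quota} (ALQ).

The framework of \emph{perpetual voting}, due to Lackner~\cite{L20}, contains
many rules that try to meet such expectations by adjusting the weights of
voters over time. Lackner and Maly~\cite{LM21} (see also~\cite{LM23}) examined
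the simplest of these weighted approval methods (WAMs). Their main
characterization \cite[Theorem~9]{LM21} has two parts: among win-based WAMs,
only Perpetual PAV satisfies ALQ, whereas among basic WAMs other rules do so as
well. This paper simplifies the proofs of both parts (Theorem~\ref{thm:main}).
No external result is used.

First, the proof of uniqueness in~\cite{LM21} treats weights that are too large
and weights that are too small separately. Each case has its own construction,
tuned to the size of the error. We instead prove one inequality between two
arbitrary weights (Lemma~\ref{lem:main}), so that the opposite bound follows by
exchanging the indices. There are no cases, error terms, or rounding and
divisibility conditions. The same lemma gives the necessity part of the other
characterization in that paper, which concerns simple proportionality
\cite[Theorem~6]{LM21}.

Second, the additional rule in~\cite{LM21} multiplies a voter's weight by $\pi$
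when she first loses, which happens at different times for different voters. We
replace it by a rule that departs from Perpetual PAV only in how it counts the
first round. The usual counting argument for the D'Hondt method then applies
directly, to the new rule and to Perpetual PAV at once.

Finally, we show that our inequality is exact for every fixed bound on the
number of parties (Proposition~\ref{prop:few}). Consequently, no proof of
uniqueness can get by with boundedly many parties.

\subsubsection*{Related work}

\emph{Divisor methods} are the counterpart of win-based WAMs in apportionment.
Balinski and Young~\cite{BY78,BY82} proved that the D'Hondt (Jefferson) method
is the only one that satisfies lower quota. Two ideas used below come from this
literature: letting one party compete against many identical rivals, and
proving lower quota by comparing the sum of all seats with the sum of all
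quotas. A related comparison of two arbitrary divisors appears in weighted fair
division \cite[Theorem~4.9]{CSS21}.

\emph{Multi-winner voting} contains the closest earlier arguments. The
uniqueness proof in~\cite{LM21} adapts one by Aziz et al.~\cite{ABC17} for
extended justified representation. Brill, Laslier, and Skowron
\cite[Theorem~2]{BLS18} characterize PAV among OWA-based rules by lower quota.
As we recall their proof, it uses two families of instances, which are
essentially the cases $a=1$ and $b=1$ of the family in
Section~\ref{sec:win}. Our uniqueness proof should thus be seen as merging and
shortening known arguments. These works do not concern basic WAMs, and so do
not address the second part of the theorem.

\emph{Bounded numbers of parties} have been studied for divisor methods with
linear divisors; see the quota conditions collected by Niemeyer and
Niemeyer~\cite{NN} and the bounds of Janson \cite[Theorem~3.3]{J}.
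Proposition~\ref{prop:few} covers all win-based WAMs.

\section{The Perpetual Voting Framework}

We use the model of~\cite{L20,LM21}. A \emph{decision sequence} has $n\ge1$
voters and $k\ge1$ rounds. In each round there is a finite set of alternatives,
of which every voter approves at least one. A \emph{perpetual voting rule}
selects one alternative per round without knowledge of later rounds. A voter
\emph{wins} a round if she approves the selected alternative, and \emph{loses}
it otherwise. Each set of alternatives comes with an arbitrary but fixed
tie-breaking order. Two rules are \emph{equivalent} if they make the same
choices on every decision sequence.

A decision sequence is \emph{simple} if alternatives and ballots are the same
in all rounds and every voter approves exactly one alternative. The voters who
approve alternative $i$ then form \emph{party} $i$, which may be empty. We
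write $n_i$ for its size, $q_i=kn_i/n$ for its \emph{quota}, and $s_i$ for the
number of rounds in which $i$ is selected. Note that
\[
  \sum_i s_i=k=\sum_i q_i .
\]

\begin{definition}
A rule satisfies \emph{simple proportionality} if $s_i=n_i$ for every party of
every simple decision sequence with $k=n$. It satisfies \emph{apportionment
lower quota (ALQ)} if $s_i\ge\lfloor q_i\rfloor$ for every party of every
simple decision sequence.
\end{definition}

\subsubsection*{Weighted Approval Methods}

A WAM gives every voter a non-negative weight, initially $1$. The \emph{score}
of an alternative is the total weight of the voters who approve it, and each
round is won by an alternative of maximum score.

\begin{definition}
A WAM is \emph{basic} if there are functions $f$ and $g$ with
$g(x)\le x\le f(x)$ for all $x$, such that a voter of weight $x$ has weight
$g(x)$ after a win and $f(x)$ after a loss. It is \emph{win-based} if, in
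addition, $f(x)=x$ for all $x$.
\end{definition}

Under a win-based WAM, a voter with $j$ wins has weight $w_j$, where $w_0=1$
and $w_{j+1}=g(w_j)$. Hence $1=w_0\ge w_1\ge\dots\ge0$.

\begin{description}
\item[Perpetual PAV.] This is the win-based WAM with $g(x)=x/(1+x)$, that is,
with $w_j=1/(j+1)$.
\end{description}

\section{Win-Based Weighted Approval Methods}\label{sec:win}

For integers $a,b,m\ge1$, let $\calD(a,b,m)$ be a simple decision sequence with
$k=a+bm-1$ rounds, in which party $0$ has $am$ voters and each of $m$
\emph{rival} parties has $bm-1$ voters. We let party $0$ approve the
alternative that comes last in the tie-breaking order. There are $n=mk$ voters,
so $q_0=a$.

\begin{lemma}\label{lem:main}
If party $0$ wins at least $a$ rounds of $\calD(a,b,m)$ under a win-based WAM,
then
\begin{equation}\label{eq:main}
  a\,w_{a-1}>\Bigl(b-\frac1m\Bigr)w_{b-1}.
\end{equation}
\end{lemma}

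\begin{proof}
Consider the round in which party $0$ wins for the $a$-th time. The $m$ rivals
have together won at most $k-a=bm-1$ rounds, so one of them has won at most
$b-1$. Party $0$ defeats this rival although it would lose a tie. Hence
$am\,w_{a-1}>(bm-1)\,w_{b-1}$.
\end{proof}

\subsubsection*{Simple Proportionality}

Before turning to ALQ, we record what the case of a single rival gives. This
result is not needed later.

\begin{theorem}[{\cite[Theorem~6]{LM21}}]\label{thm:sp}
A win-based WAM satisfies simple proportionality if and only if
$xw_x<(y+1)w_y$ for all integers $x,y\ge0$.
\end{theorem}

\begin{proof}
The sequence $\calD(y+1,x+1,1)$ has $k=n$. Simple proportionality therefore
gives party $0$ exactly $y+1$ wins, and Lemma~\ref{lem:main} yields the
inequality.

Conversely, suppose that simple proportionality fails on a sequence with $k=n$.
As $\sum_i s_i=\sum_i n_i$, a party of some size $x$ wins more than $x$ rounds,
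and a party of some size $y+1$ wins at most $y$. Comparing their scores at the
$(x+1)$-st win of the former gives $xw_x\ge(y+1)w_y$.
\end{proof}

\section{A Closer Look at Lower Quota}\label{sec:alq}

\subsection{The Characterization of Perpetual PAV}

We first introduce the rule for the second part of the main theorem.

\begin{description}
\item[Discounted PAV.] The \emph{tally} of a voter is the number of rounds she
has won so far, where the first round counts only $\frac12$. From the second
round on, a voter with tally $t$ has weight $\frac43\cdot\frac1{1+t}$.
\end{description}

The common factor $\frac43$ has no effect on the choices. It ensures that
weight $1$ occurs only in the first round, since a tally never equals
$\frac13$. Therefore, Discounted PAV is the basic WAM given by
\[
  f(1)=\frac43,\quad g(1)=\frac89,\qquad\text{and}\qquad
  f(x)=x,\quad g(x)=\frac{4x}{4+3x}\quad\text{for }x\ne1 .
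\]

\begin{theorem}[{\cite[Theorem~9]{LM21}}]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Every win-based WAM that satisfies ALQ is equivalent to Perpetual
PAV.
\item[(ii)] Perpetual PAV satisfies ALQ, and so does some basic WAM that is not
equivalent to it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By ALQ, party $0$ wins at least $a$ rounds of $\calD(a,b,m)$, so
\eqref{eq:main} holds for all $a,b,m\ge1$. Letting $m\to\infty$ gives
$aw_{a-1}\ge bw_{b-1}$ for all $a$ and $b$. Thus $aw_{a-1}$ does not depend on
$a$, and so equals $w_0=1$. These are the weights of Perpetual PAV.

(ii) We treat Perpetual PAV and Discounted PAV together; for the former, the
tally is just the number of wins. On a simple sequence, both rules select in
each round a party $i$ that maximizes $q_i/(1+t_i)$, where $t_i$ is its current
tally. Suppose that some party $j$ ends below its lower quota, that is,
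$s_j\le q_j-1$. As $t_j\le s_j$, the ratio of party $j$ is at least $1$ in
every round. Hence a party $i$ can win only when $t_i+1\le q_i$, and so no
party's tally ever exceeds its quota. Since moreover $t_j\le q_j-1$, the final
tallies satisfy
\[
  k-\frac12\;\le\;\sum_i t_i\;\le\;\Bigl(\sum_i q_i\Bigr)-1\;=\;k-1,
\]
a contradiction. Thus both rules satisfy ALQ.

To see that they are not equivalent, take two parties of sizes $5$ and $3$. The
larger one wins the first round. It loses the second under Perpetual PAV, as
$5\cdot\frac12<3$, but wins it under Discounted PAV, as
$5\cdot\frac89>3\cdot\frac43$.
\end{proof}

The argument for (ii) also avoids a gap in the appendix of~\cite{LM21}. There,
a party above its upper quota $\lceil q_i\rceil$ is inferred from the presence
of a party below its lower quota. Counting alone does not justify this step, as
the quotas $(1,\frac12,\frac12)$ with wins $(0,1,1)$ show.

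\subsection{A Discussion of the Number of Parties}

The proof of (i) lets the number of parties grow. To see that this is
unavoidable, we note that Lemma~\ref{lem:main} has a converse. Its proof is in
Appendix~\ref{app}.

\begin{proposition}\label{prop:few}
Fix $m\ge1$. A win-based WAM satisfies ALQ on all simple decision sequences
with at most $m+1$ parties if and only if \eqref{eq:main} holds for all
integers $a,b\ge1$. Some such WAM is not equivalent to Perpetual PAV.
\end{proposition}

\section{Discussion}

For win-based WAMs, the two proportionality axioms considered here are the two
ends of one scale. Simple proportionality is inequality~\eqref{eq:main} with
$m=1$, and ALQ is the same inequality for all $m$. Only Perpetual PAV survives
the limit.

The proof also explains why basic WAMs behave differently. A violation of ALQ
requires a deficit of a whole win, so the counting argument tolerates a
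discount of half a win. A win-based WAM must offer any discount to every party,
and many rivals can accumulate it. A basic WAM can recognize the first round
and grant the discount only once. We have not determined all basic WAMs that
satisfy ALQ, and this would be a natural next step.

\appendix

\section{Proof Details from Section~\ref{sec:alq}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Necessity follows from Lemma~\ref{lem:main}, since $\calD(a,b,m)$ has $m+1$
parties.

For sufficiency, suppose that party $j$ ends below its lower quota, and put
$a=s_j+1\le q_j$. The other parties together exceed their quotas by at least
$1$. As there are at most $m$ of them, one of them, say $i$, has
$s_i\ge q_i+\frac1m$. Put $b=s_i\ge1$. Comparing the scores of $i$ and $j$ at
the last win of $i$, and scaling by $k/n$, we obtain
\[
  \Bigl(b-\frac1m\Bigr)w_{b-1}\;\ge\;q_iw_{b-1}\;\ge\;q_jw_{a-1}
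  \;\ge\;aw_{a-1}.
\]
Thus \eqref{eq:main} fails.

For the last statement, choose $c$ with $1-\frac1m<c<1$, and let $w_0=1$ and
$w_j=c/(j+1)$ for $j\ge1$. This sequence is strictly decreasing, so
$g(w_j)=w_{j+1}$ defines a win-based WAM. The left-hand side of
\eqref{eq:main} is at least $c$. The right-hand side is $1-\frac1m$ for $b=1$
and $(1-\frac1{bm})c$ for $b\ge2$, hence smaller than $c$. Finally, take two
parties with $\frac c2<n_2/n_1<\frac12$. This rule gives the second round to
party $2$, whereas Perpetual PAV gives it to party $1$.
\end{proof}

\end{document}
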